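# Exponentially many topological phase transitions in the 1D multichannel Dirac equation with a two-matrix random mass

Claude

*Autonomous unpublished manuscript*

**Abstract –** Grabsch and Texier found $N$ topological phase transitions in the $N$-channel Dirac equation whose Gaussian white-noise mass is controlled by one matrix. They left open the disorder controlled by two matrices $A$ and $B$. We show that their phase diagram does not extend to that case. Keeping their relation between the mean mass and the covariance, we construct, for every $N\ge2$ and each of the three chiral classes, a pair $(A,B)$ with at least $2^N-N$ transitions. Along an explicit arithmetic progression of the ratio of mean mass to disorder, the Witten index follows the sum of the binary digits of an integer. In the unitary and symplectic classes, for odd $N$, at least $3^{(N-1)/2}+N-1$ transitions occur with diagonal $A$ and $B$, and with $B$ arbitrarily close to the solvable value $\mathbf 1_N$. Both constructions use a matrix $A$ with widely separated eigenvalues.

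---

A disordered wire with chiral symmetry carries an integer topological index, which jumps when a zero-energy Lyapunov exponent changes sign. In the multichannel models that have been solved, the number of jumps is set by the number $N$ of channels. This is so for coupled chains with random hopping [1] and for thin $p$-wave wires [2], where the parity of the index is re-entrant but the index itself is monotone (see also [3,4]). Repeated re-entrance has been produced in a single chain by a disorder taking several discrete values [5].

Grabsch and Texier [6] found that the count of $N$ transitions survives a strong breaking of isotropy. Their model is the case $B=\mathbf 1_N$ of the Dirac equation whose $N\times N$ Hermitian mass has the law

$$P[M]\propto\exp\int dx\,\operatorname{tr}\Big\{-\tfrac12A^{-1}M(x)B^{-1}M(x)+\mu M(x)\Big\}.\tag{1}$$

Here $A$ and $B$ are real symmetric and positive definite, and $M$ is real, complex or quaternionic ($\beta=1,2,4$). They located the transitions at $\mu=\beta(N-2j+1)/2$, $j=1,\dots,N$, and reported that these values do not depend on $A$. Their letter ends by posing the problem of the two-matrix quadratic form. In (1) we have combined that form with the linear term of their solved model.

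We prove that the number $\mathcal T(A,B)$ of transitions met as $\mu$ runs over $\mathbb R$ can be exponentially large. Let $n_+(\mu)$ be the number of positive zero-energy Lyapunov exponents, so that the Witten index is $n_+-N/2$. Let $S(k)$ be the sum of the binary digits of $k$.

**Theorem 1.** *Let $\beta\in\{1,2,4\}$ and $N\ge2$. There are $A$ and $B$ such that, at the points $\mu_k=1+(2k+1)2^{-N-3}$ with $0\le k<2^{N-1}$, no exponent vanishes and*

$$n_+(\mu_k)=1+S(k).\tag{2}$$

*For this pair, $\mathcal T(A,B)\ge2^N-N$.*

**Theorem 2.** *Let $\beta\in\{2,4\}$, $N=2n+1\ge3$ and $0<\eta<1$. There are diagonal $A$ and $B$, with $\|B-\mathbf 1_N\|\le\eta$, such that the middle exponent changes sign at least $3^n$ times in $|\mu|<\eta$. For this pair, $\mathcal T(A,B)\ge3^n+N-1$.*

We first define the model and recall what is needed about its Lyapunov spectrum. We then give a rule for eliminating fast channels and iterate it. Eliminating channels one at a time gives Theorem 1, and eliminating them in pairs gives Theorem 2. The supplementary material proves the rule and two facts about the two-channel model.

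## The model

The Hamiltonian is $\mathcal H=\mathrm i\sigma_2\otimes\mathbf 1_N\,\partial_x+\sigma_1\otimes M(x)$. Entries belong to $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$. Scalars act on the right, and dimensions are counted over $\mathbb F$.

Let $W$ be the centred Gaussian Hermitian matrix with density proportional to $\exp[-\frac12\operatorname{tr}\{A^{-1}WB^{-1}W\}]$. Equation (1) means that $M(x)$ is the sum of a white noise with the covariance of $W$ and of the mean $\bar M=\mu M_0$, where

$$M_0=\langle W\operatorname{tr}W\rangle,\qquad A^{-1}M_0B^{-1}+B^{-1}M_0A^{-1}=2\,\mathbf 1_N.\tag{3}$$

The solution $M_0=2\int_0^\infty e^{-tAB^{-1}}A^2e^{-tB^{-1}A}\,dt$ is real and positive definite. Increasing $\mu$ therefore increases the mean mass in every direction. Replacing $A$ by $gA$ only rescales lengths, so $\mu$ is the ratio of mean mass to disorder, as in [6].

## Lyapunov spectrum at zero energy and Witten index

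At zero energy the spinor components obey $\varphi'=M\varphi$ and $\chi'=-M\chi$, in the Stratonovich sense. Let $\gamma_1\ge\dots\ge\gamma_N$ be the Lyapunov exponents of the first equation. If none vanishes, the half line has $n_+$ zero modes for the boundary condition $\varphi(0)=0$, and $N-n_+$ for $\chi(0)=0$. Half the difference is the Witten index $\Delta(\infty)=n_+-N/2$ of [6]. See [7,8] for this description of the index.

In the proofs, a *model* is any pair $(\bar M,W)$, where $W$ is a nondegenerate centred Gaussian Hermitian matrix and $\bar M$ is an arbitrary matrix. Its *dual* $(-\bar M^\dagger,-W)$ has the opposite exponents. For (1), this gives

$$\gamma_j(-\mu)=-\gamma_{N+1-j}(\mu).\tag{4}$$

On any space on which $GL_N(\mathbb F)$ acts, the generator of the flow is

$$\mathcal L=\partial_{\bar M}+\tfrac12\langle\partial_W^2\rangle,\qquad \partial_Xf(y)=\tfrac{d}{dt}f(e^{tX}y)\big|_{t=0}.\tag{5}$$

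Hermitian matrices span every tangent space of a flag manifold. Hence $\mathcal L$ is elliptic there, and has a unique stationary law $\nu$, with smooth density. We use three standard facts.

**(i)** For an $N\times k$ matrix $\Psi$ of rank $k$, let $\operatorname{vol}\Psi$ be the product of its Gram–Schmidt lengths. The Furstenberg–Khas'minskii formula [9] reads

$$\gamma_1+\dots+\gamma_k=\int\mathcal L\ln\operatorname{vol}\Psi\;d\nu.\tag{6}$$

**(ii)** Every smooth function of zero $\nu$-mean equals $\mathcal Lh$ for a smooth $h$ (Fredholm alternative). In particular there is a function $\Phi_k(\Psi)=\ln\operatorname{vol}\Psi+h(\operatorname{span}\Psi)$, unique up to a constant, with $\mathcal L\Phi_k=\gamma_1+\dots+\gamma_k$. By perturbation theory for the simple eigenvalue $0$ of $\mathcal L$, the law $\nu$, the differential $d\Phi_k$ and the exponents depend analytically on the mean and the covariance.

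**(iii)** A Zariski dense law on the real algebraic group $SL_N(\mathbb F)$, with a finite logarithmic moment, has $N$ distinct exponents [10]. This applies to the normalised transfer matrix of (1). Indeed, by the support theorem its support contains $e^X$ for all traceless Hermitian $X$, and these matrices generate the group.

By (6) and $M_0>0$, we have $\gamma_1<0$ for large negative $\mu$. By (4), $\gamma_N>0$ for large positive $\mu$. Each exponent therefore changes sign at least once and, being analytic, finitely often. We define $\mathcal T(A,B)$ as the number of values of $\mu$ at which an exponent changes sign. By (iii), $n_+$ jumps by exactly $\pm1$ at each of them.

## Elimination of fast channels

Call a model *expanding* if $\mathcal L(1/R_0)<0$ for some function $R_0(v)$ with the following properties: for $v\ne0$ it is smooth and positive, its Hessian is positive definite, and $R_0(v\lambda)=|\lambda|^2R_0(v)$ for $\lambda\in\mathbb F$. Then $\mathcal L\ln R_0>0$, so $\gamma_1>0$. Call the model *contracting* if its dual is expanding. Both conditions are open in the parameters.

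An *admissible block* is a model of one of the following two kinds. To each we attach a matrix $\Pi$.

- **One channel, expanding or contracting.** This means $|\operatorname{Re}\bar M|>\langle W^2\rangle$. We set $\Pi=\operatorname{sign}\operatorname{Re}\bar M$.
- **Two channels, both expanding and contracting.** Then $\gamma_1>0>\gamma_2$. We define a row vector $q(v)$ by $d\Phi_1(v)\psi=\operatorname{Re}[q(v)\psi]$, and set

$$\pi(v)=2\,v\,q(v)-\mathbf 1,\qquad \Pi=\int\pi\,d\nu.\tag{7}$$

Now split the channels of a model into one or two fast channels ($f$) and $N_s\ge1$ slow channels ($s$).

**Lemma 1.** *Let the mean and the covariance be $C^1$ functions of $\epsilon\ge0$. Assume that:*

- *at $\epsilon=0$ they vanish outside the block $ff$, where they define an admissible block;*
- *the covariance of $(W_{sf},W_{ss})/\sqrt\epsilon$ has a positive definite limit as $\epsilon\to0$.*

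*Then, for small $\epsilon>0$, we have $\gamma_1>0$ if the block is expanding and $\gamma_N<0$ if it is contracting. The other $N_s$ exponents, divided by $\epsilon$, converge to those of the reduced model*

$$\bar M_{\rm red}=\lim_{\epsilon\to0}\frac1\epsilon\Big[\bar M_{ss}-\tfrac12\langle W_{sf}\,\Pi\,W_{fs}\rangle\Big],\qquad W_{\rm red}\overset{\rm law}{=}\lim_{\epsilon\to0}\frac{W_{ss}}{\sqrt\epsilon}.\tag{8}$$

The proof is in Section A. The correction in (8) is a Born-type shift of the mass, of the kind familiar from topological Anderson insulators [11]. For a single fast channel, its sign depends on the topological phase of that channel. Our constructions exploit this dependence.

## Hierarchies of scales

Divide the channels into $J$ consecutive groups of size one or two. Give them the scales $t_1=1$ and $t_{k+1}=\epsilon_kt_k$. A matrix entry joining groups $j$ and $k$ has *level* $\max(j,k)$. Let $\xi_k$ be the vector of real coordinates of $W$ of level $k$.

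A family of models is *graded* if, for $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_{J-1})$ near $0$:

- the level-$k$ entries of $\bar M/t_k$ are smooth in $\boldsymbol\epsilon$;
- the matrices $\langle\xi_j\xi_k^{\rm T}\rangle/t_k$, $j\le k$, are smooth in $\boldsymbol\epsilon$, and those with $j=k$ are positive definite at $0$.

Using indices for groups, we define the *effective blocks* recursively. Block $k$ has the noise $\lim W_{kk}/\sqrt{t_k}$ and the mean

$$m_k=\lim_{\boldsymbol\epsilon\to0}\frac1{t_k}\Big[\bar M_{kk}-\frac12\sum_{j<k}\langle W_{kj}\,\Pi_j\,W_{jk}\rangle\Big],\tag{9}$$

where $\Pi_j$ is the matrix attached to effective block $j$.

**Lemma 2.** *In a graded family, suppose that the effective blocks $1,\dots,J-1$ are admissible and that block $J$ has no vanishing exponent. Choose $\epsilon_{J-1},\dots,\epsilon_1>0$ in this order, each small enough given the previous choices. Then no exponent of the model vanishes, and $n_+$ is the sum of its values on the effective blocks.*

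*Proof.* We use induction on $J$, the case $J=1$ being trivial. Fix small positive $\epsilon_2,\dots,\epsilon_{J-1}$. The covariance matrix of the vectors $\xi_k/\sqrt{t_k}$ is close to a positive definite block-diagonal matrix, and admissibility is an open condition. So Lemma 1 applies, with $\epsilon=\epsilon_1$ and the first group as fast block.

By (ii), the matrix $\Pi$ of that block is smooth in the remaining parameters. The $(j,k)$ block of the correction in (8) is a combination of covariances between levels $j$ and $k$. The reduced family is therefore graded, and its effective blocks are the blocks $2,\dots,J$ of (9). Apply the induction hypothesis to it, and then take $\epsilon_1$ small. ∎

The scales can be chosen for finitely many families at once, hence for finitely many values of $\mu$.

**The two-matrix model is graded.** Fix $B$ and take $A=\bigoplus_kt_kA_k$, with fixed diagonal $A_k>0$. Then

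$$\operatorname{tr}\{A^{-1}WB^{-1}W\}=\sum_kt_k^{-1}Q_k,\qquad Q_k=\operatorname{tr}\{A_k^{-1}(WB^{-1}W)_{kk}\}.$$

The quadratic form $Q_k$ involves only $\xi_k,\dots,\xi_J$, and its restriction $(Q_k)_{kk}$ to $\xi_k$ is positive definite. The inverse covariance is $\operatorname{diag}(t_k^{-1})\,E$, where

$$E_{jl}=\sum_{i\le\min(j,l)}\frac{t_j}{t_i}\,(Q_i)_{jl}.$$

The matrix $E$ is polynomial in $\boldsymbol\epsilon$. At $\boldsymbol\epsilon=0$ it is block upper triangular, with invertible diagonal blocks $(Q_k)_{kk}$. The covariance $E^{-1}\operatorname{diag}(t_k)$ is therefore graded, with

$$\lim_{\boldsymbol\epsilon\to0}t_k^{-1}\langle\xi_k\xi_k^{\rm T}\rangle=\big[(Q_k)_{kk}\big]^{-1}.\tag{10}$$

The mean $\mu\langle W\operatorname{tr}W\rangle$ is then graded as well.

## Topological phase transitions and binary digits

We now prove Theorem 1. Take groups of one channel and $A=\operatorname{diag}(t_1,\dots,t_N)$. Let $B=UU^{\rm T}$, where $U$ is upper triangular and invertible, with $U_{ij}=\sqrt{u_{ij}}$.

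**The effective channels.** Denote a leading $j\times j$ submatrix by the subscript $[j]$. Since $U$ is triangular, the inverse of $(B^{-1})_{[j]}$ is $U_{[j]}U_{[j]}^{\rm T}$. By (10), this is the limiting covariance of the real part of $(W_{j1},\dots,W_{jj})/\sqrt{t_j}$. The entry $W_{jj}$ is real, so each of the $\beta-1$ imaginary parts has limiting covariance $U_{[j-1]}U_{[j-1]}^{\rm T}$. Hence

$$\frac{\langle W_{jj}^2\rangle}{t_j}\to u_{jj},\qquad \frac{\langle|W_{ji}|^2\rangle}{t_j}\to u_{ij}+\beta\sum_{l<j}u_{il}\quad(i<j).$$

Because the mean is graded, $A^{-1}M_0$ tends to a lower triangular matrix $Y$. Equation (3) gives

$$U^{\rm T}Y(U^{\rm T})^{-1}+U^{-1}Y^{\rm T}U=2U^{\rm T}U.$$

Both terms on the left have the same diagonal as $Y$, so $Y_{jj}=\sum_iu_{ij}$. Effective channel $j$ thus has variance $u_{jj}$ and mean

$$m_j=\mu\sum_{i\le j}u_{ij}-\frac12\sum_{i<j}s_i\Big(u_{ij}+\beta\sum_{l<j}u_{il}\Big),\qquad s_i=\operatorname{sign}m_i.\tag{11}$$

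As an illustration, take $B=\operatorname{diag}(8,1,1)$ and $\mu=2$. The means are $16$, $2-4\beta$ and $2-7\beta/2$, and the variances are $8,1,1$. Lemma 2 gives $n_+(2)=1$, and (4) gives $n_+(-2)=2$. Three channels with diagonal $A$ and $B$ can therefore have five or more transitions, in every class.

**Choice of $B$.** We make (11) act as a successive-approximation analogue-to-digital converter. Put

$$\omega_1=\tfrac{17}{16},\qquad\omega_i=2^{-i-3}\ \ (i\ge2),\qquad\kappa=2^{-N-4}.$$

For $2\le j\le N$, let

$$\lambda_j=2\sum_{i<j}\omega_i+\kappa-1=\tfrac54-2^{-j-1}+\kappa\ \in\ \big(1,\tfrac54\big).$$

Starting from $d_1=u_{11}=1$, define successively, for $j\ge2$ and $i<j$,

$$d_j=\frac\beta{\lambda_j}\sum_{l<j}d_l,\qquad u_{jj}=\kappa d_j,\qquad u_{ij}=2\omega_id_j-\beta\sum_{l<j}u_{il}.\tag{12}$$

By induction, the column sums are $\sum_{i\le j}u_{ij}=(\lambda_j+1)d_j-\lambda_jd_j=d_j$.

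We must check that the $u_{ij}$ are positive. For $2\le j<N$, using $\beta\le4$,

$$\frac{d_{j+1}}{d_j}=\frac{\beta+\lambda_j}{\lambda_{j+1}}>\frac45(\beta+1)\ge\beta.$$

We have $u_{12}=(1-\kappa)d_2>0$. For $i\ge2$ we have $u_{i,i+1}=2\omega_id_{i+1}-\beta\kappa d_i>0$. Finally, suppose that $u_{ii},\dots,u_{ij}$ are positive for some $j>i$. Then (12) gives $\sum_{l\le j}u_{il}\le2\omega_id_j$, and so

$$u_{i,j+1}\ge2\omega_i(d_{j+1}-\beta d_j)>0.$$

Thus (12) defines a positive definite $B$, and (11) becomes

$$m_j=d_j\Big(\mu-\sum_{i<j}\omega_is_i\Big).\tag{13}$$

**Reading the digits.** Write $k=\sum_{j=2}^Ne_j2^{N-j}$ with $e_j\in\{0,1\}$. Then

$$\mu_k=\omega_1+\sum_{j=2}^N\omega_j(2e_j-1).$$

At $\mu=\mu_k$, the first channel has mean $\mu_k>1$ and variance $1$. It is admissible, with $s_1=1$. Let $j\ge2$ and suppose that $s_i=2e_i-1$ for $2\le i<j$. By (13),

$$m_j/d_j=\sum_{i\ge j}\omega_i(2e_i-1).$$

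This has the sign $2e_j-1$, and its modulus is at least $\omega_N=2\kappa$. Channel $j$ has variance $\kappa d_j$, so it is admissible too. Lemma 2, applied to all the $\mu_k$ at once, provides a matrix $A$ for which (2) holds.

**Counting.** Let $V_p$ be the total variation of $S(0),\dots,S(2^p-1)$. Then $V_1=1$ and $V_p=2V_{p-1}+p-2$, so $V_p=2^p-p$.

There are therefore at least $V_{N-1}$ transitions between the first and the last $\mu_k$. By (4) there are as many in the opposite interval. Between $-\mu_0$ and $\mu_0$, $n_+$ falls from $N-1$ to $1$. Altogether,

$$\mathcal T(A,B)\ge2V_{N-1}+N-2=2^N-N.\qquad∎$$

For $N=4$, the values of $n_+$ at the sixteen points $\pm\mu_k$, in increasing order of $\mu$, are

$$0,1,1,2,1,2,2,3,\ 1,2,2,3,2,3,3,4.$$

## Transitions close to the solvable model

We turn to Theorem 2. Let $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_i)$. Then $\bar M=\mu AB$, and the real coordinates of $W$ are independent. The entry $W_{ii}$ has variance $a_ib_i$. Each component of an off-diagonal entry $W_{ij}$ has variance

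$$\sigma_{ij}=\Big(\frac1{a_ib_j}+\frac1{a_jb_i}\Big)^{-1}.\tag{14}$$

Consider a two-channel model with independent coordinates and real diagonal mean. Let $g_1,g_2$ be its diagonal variances, $\sigma$ the variance of each off-diagonal component, and $m=\bar M_{11}-\bar M_{22}$. Section B proves the following two facts for $\beta\in\{2,4\}$.

**(a)** The gap $\Gamma=\gamma_1-\gamma_2$ is an analytic function of $m$, $g=g_1+g_2$ and $\sigma$. It is even in $m$ and grows at most linearly in $m$. Moreover $\Pi=\Gamma'(m)\operatorname{diag}(1,-1)$, and $\Gamma''(0)\to+\infty$ when $\sigma\to0$ and $g\to1$.

**(b)** If $\bar M=0$ and $1/g_1+1/g_2>1/\sigma$, the block is admissible.

**Each pair acts as a map.** Take $n$ pairs of channels, with

$$A_k=\operatorname{diag}(1,\theta_k),\qquad B_k=\operatorname{diag}(1-\eta\theta_k,\,1-\eta),\qquad0<\theta_k<1.$$

Add a last channel with $A_{n+1}=B_{n+1}=1$, and let $B=\bigoplus_kB_k$. Then $\|B-\mathbf 1_N\|=\eta$.

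By (14), $\sigma_{ij}\sim a_jb_i$ when channel $j$ lies in a slower group than channel $i$. So (9) reads

$$m_k=A_k(\mu B_k-y_k),\qquad y_k=\frac\beta2\sum_{j<k}\operatorname{tr}\{B_j\Pi_j\}.$$

Put $r_k=\mu-y_k$. Then $m_k=r_kA_k-\mu\eta\theta_k\mathbf 1_2$ for $k\le n$, and $m_{n+1}=r_{n+1}$. Let $\Gamma_\theta$ be the gap function of the pair with parameter $\theta$. Fact (a) gives

$$r_1=\mu,\qquad r_{k+1}=f_{\theta_k}(r_k),\qquad f_\theta(r)=r-\frac{\beta\eta}2(1-\theta)\,\Gamma_\theta'\big((1-\theta)r\big).\tag{15}$$

The map $f_\theta$ is odd and analytic. It is not identically zero, since $\Gamma_\theta$ grows at most linearly.

The slope $f_\theta'(0)$ is analytic in $\theta\in(0,1]$ and equals $1$ at $\theta=1$. As $\theta\to0$ we have $\sigma\to0$ and $g\to1$, so the slope tends to $-\infty$, however small $\eta$ is. Hence it takes both signs in every neighbourhood of some $\theta_*\in(0,1)$.

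For every $\theta\in(0,1)$,

$$\frac1{g_1}+\frac1{g_2}-\frac1\sigma=\Big(\frac1\theta-1\Big)\Big(\frac1{1-\eta}-\frac1{1-\eta\theta}\Big)>0.$$

By (b) and openness, there is $\rho\in(0,\eta)$ such that effective block $k$ is admissible whenever $|\theta_k-\theta_*|$, $|\mu|$ and $|r_k|$ are at most $\rho$.

**Composing folds.** We now choose each map to cover the next interval three times. Composition then multiplies the oscillations, as for the horseshoes of interval dynamics and for deep networks [12].

Set $\delta_1=\rho$. Given $\delta_k$, choose successively:

1. $r''\in(0,\delta_k)$ with $f_{\theta_*}(r'')\ne0$;
2. $\theta_k$ within $\rho$ of $\theta_*$, with $f'_{\theta_k}(0)f_{\theta_k}(r'')<0$;
3. $r'\in(0,r'')$ with $f_{\theta_k}(r')f_{\theta_k}(r'')<0$;
4. $0<\delta_{k+1}<\min\{\rho,|f_{\theta_k}(r')|,|f_{\theta_k}(r'')|\}$.

The signs of $f_{\theta_k}$ alternate at $-r'',-r',r',r''$. So $[-\delta_k,\delta_k]$ contains three disjoint closed intervals, each mapped onto $[-\delta_{k+1},\delta_{k+1}]$.

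If the continuous image of a compact interval contains another compact interval, some closed subinterval is mapped exactly onto the latter. By induction we obtain $3^n$ disjoint closed intervals of values of $\mu$. On each of them, $|r_k|\le\rho$ for all $k$, and $r_{n+1}$ takes both values $\pm\delta_{n+1}$.

Choose two such points in each interval and apply Lemma 2 to all of them. Each pair contributes one positive exponent. Hence $n_+=n+1$ at one point and $n_+=n$ at the other, and $\gamma_{n+1}$ changes sign in each of the $3^n$ intervals. The other $N-1$ exponents change sign at least once each. ∎

## Conclusion

The monotone index and the $N$ transitions of [6] are special properties of the one-matrix covariance. For the two-matrix model (1), the half plane of mean mass and disorder can be cut by at least $2^N-N$ critical rays. For $\beta=2,4$, neither commutativity of $A$ and $B$ nor a small bound on $\|B-\mathbf 1_N\|$ restores a subexponential count uniformly in $A$. Each construction imposes finitely many strict inequalities on the exponents, so by (ii) the bounds hold on open sets of pairs $(A,B)$.

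The relation (3) between mean and covariance matters. A mean mass $m_0\mathbf 1_N$ shifts all exponents by $m_0$, and gives exactly $N$ transitions for any covariance.

We have not estimated the anisotropy of $A$ that the constructions need, and we give no upper bound on $\mathcal T(A,B)$ in terms of $N$. Whether Theorem 2 holds for $\beta=1$ also remains open, since our proof of (b) uses $\beta\ge2$.

## References

[1] P. W. Brouwer, C. Mudry, B. D. Simons and A. Altland, *Phys. Rev. Lett.* **81** (1998) 862.

[2] M.-T. Rieder, P. W. Brouwer and İ. Adagideli, *Phys. Rev. B* **88** (2013) 060509.

[3] T. Morimoto, A. Furusaki and C. Mudry, *Phys. Rev. B* **91** (2015) 235111.

[4] B. Pekerten *et al.*, Disorder-induced topological transitions in multichannel Majorana wires, arXiv:1509.00449.

[5] R. Ji, Y. Zhang, S. Chen and Z. Xu, Multiple reentrant topological windows induced by generalized Bernoulli disorder, arXiv:2512.06851.

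[6] A. Grabsch and C. Texier, *EPL* **116** (2016) 17004, arXiv:1506.05322.

[7] I. C. Fulga, F. Hassler, A. R. Akhmerov and C. W. J. Beenakker, *Phys. Rev. B* **83** (2011) 155429.

[8] G. M. Graf and J. Shapiro, *Commun. Math. Phys.* **363** (2018) 829.

[9] L. Arnold, *Random Dynamical Systems* (Springer) 1998, Chap. 6.

[10] Y. Guivarc'h and A. Raugi, *Z. Wahrsch. Verw. Gebiete* **69** (1985) 187; I. Ya. Goldsheid and G. A. Margulis, *Russian Math. Surveys* **44**(5) (1989) 11; Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups* (Springer) 2016.

[11] C. W. Groth, M. Wimmer, A. R. Akhmerov, J. Tworzydło and C. W. J. Beenakker, *Phys. Rev. Lett.* **103** (2009) 196805.

[12] M. Telgarsky, Benefits of depth in neural networks, *Proc. COLT* (2016).

[13] L. Arnold, G. Papanicolaou and V. Wihstutz, *SIAM J. Appl. Math.* **46** (1986) 427.

[14] P. H. Baxendale and D. W. Stroock, *Probab. Theory Relat. Fields* **80** (1988) 169.

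---

# Supplementary material

## A. Proof of Lemma 1

The proof combines a perturbed test function, in the spirit of [13], with a moment bound near an invariant submanifold, in the spirit of [14].

A contracting single channel is reduced to an expanding one by passing to the dual. This accounts for $\Pi=-1$ in (8), and we may assume that the fast block is expanding. Write $\mathcal L=\mathcal L_0+\epsilon\mathcal L_1^\epsilon$, where $\mathcal L_0$ is the generator of the fast block. The coefficients of $\mathcal L_1^\epsilon$ converge to those of an operator $\mathcal L_1^0$. We write $\langle\cdot\rangle_0$ for the average over $W$ at $\epsilon=0$, and $\nu_\epsilon$ for the stationary laws.

### A.1. The leading direction stays in the fast block

We show that, for some $p\in(2,4)$ and with $|v|=1$,

$$\int|v_s|^p\,d\nu_\epsilon\le C\epsilon^{p/2}.\tag{16}$$

For a positive function $R$,

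$$\mathcal LR^{-p/2}=-\frac p2R^{-p/2-1}\,\mathcal D R,\qquad\mathcal DR:=\mathcal LR-\frac{p+2}4\,\frac{\langle(\partial_WR)^2\rangle}R.$$

At $\epsilon=0$ and $p=2$, expansion means $\mathcal DR_0>0$. By homogeneity and compactness, we can fix $p$ slightly above $2$ such that $\mathcal DR_0\ge c_0|v_f|^2$ at $\epsilon=0$, with $c_0>0$.

Put $R=R_0(v_f)+K\epsilon|v_s|^2$, with $1\le K\le1/\epsilon$. This function is $C^{1,1}$, and on the unit sphere it is comparable to $|v_f|^2+K\epsilon$. There, with positive constants independent of $K$ and $\epsilon$,

$$\begin{aligned}\mathcal LR&\ge\mathcal L_0R_0+c_1\epsilon-C\epsilon|v_f|-CK\epsilon^2,\\ \langle(\partial_WR)^2\rangle&\le\langle(\partial_WR_0)^2\rangle_0+C\epsilon|v_f|^2+CK\epsilon^{3/2}R\le C'R^2.\end{aligned}$$

For the first line, $dR_0=O(|v_f|)$ gives

$$\mathcal L_1^\epsilon R_0=\frac1{2\epsilon}\big\langle d^2R_0(W_{fs}v_s,W_{fs}v_s)\big\rangle+O(|v_f|).$$

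The average is bounded below using the positivity of the Hessian and of the limiting covariance. For the second line, $\langle(\partial_WR_0)^2\rangle=\langle(\partial_WR_0)^2\rangle_0+O(\epsilon|v_f|^2)=O(R^2)$, while $\partial_W(K\epsilon|v_s|^2)$ has standard deviation $O(K\epsilon^{3/2})$.

Since $R\ge R_0$, it follows that

$$\mathcal DR\ge(c_0-C/K)|v_f|^2+c_1\epsilon-C\epsilon|v_f|-CK\epsilon^{3/2}.$$

Fix $K$ large. For small $\epsilon$ we get $\mathcal DR\ge cR$ with $c>0$. In particular $\mathcal L\ln R\ge c$, which proves $\gamma_1>0$.

The function $F=|v_s|^pR^{-p/2}$ is $C^{1,1}$ on projective space. The drift and the variance of $v_s$ are $O(\epsilon)$, so the product rule gives

$$\mathcal LF\le R^{-p/2}\big(-c|v_s|^p+C\sqrt\epsilon\,|v_s|^{p-1}+C\epsilon|v_s|^{p-2}\big).$$

The bracket is at most $-c|v_s|^p/2$ unless $|v_s|=O(\sqrt\epsilon)$, and in that case $R$ is bounded below. As $R$ is always bounded above, $\mathcal LF\le-c'|v_s|^p+C\epsilon^{p/2}$. Since $\nu_\epsilon$ has a smooth density, $\int\mathcal LF\,d\nu_\epsilon=0$, and (16) follows.

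For a pair, the same argument applies to the dual. It gives $\gamma_N<0$, and the bound (16) for the direction $w$ that evolves by $w'=-M^\dagger w$.

### A.2. A slow coordinate

Fix $1\le k\le N_s$. For a pair, consider the manifold of flags

$$\operatorname{span}v\subset\operatorname{span}(v,\Psi)\subset w^\perp,$$

where $\Psi$ is $N\times k$. For a single channel, omit $w$ throughout and put $q(v_f)=v_f^{-1}$, so that $\pi=\Pi=1$.

Let $\Lambda=\ln\operatorname{vol}(v,\Psi)-\ln|v|$. By (6),

$$\gamma_2+\dots+\gamma_{k+1}=\int\mathcal L\Lambda\,d\nu_\epsilon.\tag{17}$$

This remains true if a smooth function of the flag is added to $\Lambda$.

Let $q$ and $\Phi_1$ refer to the fast block. Differentiating $\Phi_1(v_f\lambda)=\Phi_1(v_f)+\ln|\lambda|$ gives

$$q(v_f)v_f=1,\qquad q(v_f\lambda)=\lambda^{-1}q(v_f).$$

The flow is linear and $\mathcal L_0\Phi_1$ is constant. Differentiating in a direction $\psi_f$ therefore gives $\mathcal L_0\operatorname{Re}[q(v_f)\psi_f]=0$, where $\mathcal L_0$ acts on both vectors. Replacing $\psi_f$ by $\psi_f\lambda$ removes the real part. Hence the $N_s\times k$ matrix

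$$\Xi=\Psi_s-v_s\,q(v_f)\,\Psi_f$$

satisfies $\mathcal L_0\Xi=0$. Under a change of frame $(v,\Psi)\to(v\lambda,\Psi G+vb)$ it becomes $\Xi G$.

For unit $v$ and $w$, let $\ell^2=|v_s|^2+|w_s|^2$, and let $\Sigma=\{\ell=0\}$. Near $\Sigma$, choose $\Psi$ orthonormal and orthogonal to $v$. Then $\Psi_f=O(\ell)$, and $\Xi$ is nearly orthonormal.

Let $\Phi$ be the function $\Phi_k$ of the reduced model (8). Near $\Sigma$, the difference $\Phi(\Xi)-\Lambda$ is a smooth function of the flag. Using a cutoff, we may thus replace $\Lambda$ in (17) by a function $\tilde\Lambda$, independent of $\epsilon$, that equals $\Phi(\Xi)$ near $\Sigma$.

For $X$ supported in the block $ff$,

$$\partial_X\Xi=-v_s\,\partial_X[q(v_f)\Psi_f]=O(\ell^2).$$

Together with $\mathcal L_0\Xi=0$, this gives $|\mathcal L_0\tilde\Lambda|\le C\ell^4$ near $\Sigma$, and so everywhere by compactness. By (16),

$$\frac1\epsilon\int\mathcal L_0\tilde\Lambda\,d\nu_\epsilon=O(\epsilon^{p/2-1})\to0.\tag{18}$$

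### A.3. Averaging

It remains to find the limit of $\int\mathcal L_1^\epsilon\tilde\Lambda\,d\nu_\epsilon$. Let $\nu_*$ be any weak limit point of $\nu_\epsilon$. By (16) it is supported on $\Sigma$. It also satisfies $\int\mathcal L_0h\,d\nu_*=0$ for all smooth $h$.

On $\Sigma$ we may take $v=(v_f,0)$ and $\Psi=(0,\Xi)$. So $\Sigma$ is the product of the fast projective space and a slow Grassmannian, and $\mathcal L_0$ acts on the first factor only. For any matrix $X$, expansion of $e^{tX}$ at such a point gives

$$\Xi(t)=e^{tX_{ss}}\Xi-\frac{t^2}2X_{sf}\,\pi(v_f)\,X_{fs}\,\Xi+O(t^3).$$

Write $\mathcal E(Z)=\lim\epsilon^{-1}\langle W_{sf}ZW_{fs}\rangle$. Comparing with (5) and (8), we obtain on $\Sigma$

$$\mathcal L_1^0\tilde\Lambda=\mathcal L_{\rm red}\Phi-\tfrac12\,\partial_{\mathcal E(\pi(v_f)-\Pi)}\Phi.$$

The first term is the constant $\gamma_1^{\rm red}+\dots+\gamma_k^{\rm red}$. The second is a finite sum of real components of $\pi(v_f)-\Pi$, each multiplied by a smooth function of $\operatorname{span}\Xi$. By (7) and (ii), each such component is $\mathcal L_0h$ for a smooth function $h$ of $\operatorname{span}v_f$. The second term thus lies in the range of $\mathcal L_0$ on $\Sigma$, and has zero $\nu_*$-mean.

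With (17) and (18), this gives

$$\frac{\gamma_2+\dots+\gamma_{k+1}}\epsilon\to\gamma_1^{\rm red}+\dots+\gamma_k^{\rm red}$$

for every $k$, which proves the lemma. ∎

## B. The two-channel block for $\beta=2,4$

### B.1. The gap: proof of (a)

Let $z=\ln(|v_1|/|v_2|)$ and $D(z)=g+4\sigma\sinh^2z$. On functions of $z$, the generator (5) is

$$\tfrac12D\,\partial_z^2+\Big(m-\frac{\beta-2}4D'\Big)\partial_z.$$

For $\beta\ge2$ this diffusion is recurrent. Its stationary density is proportional to $D^{-\beta/2}e^{2m\tau}$, where $\tau(z)=\int_0^zdz'/D(z')$.

For $|v|=1$,

$$\mathcal L\ln|v|=v^\dagger\bar Mv+\big\langle|Wv|^2-(v^\dagger Wv)^2\big\rangle=v^\dagger\bar Mv+\beta\sigma+(g-4\sigma)|v_1|^2|v_2|^2.$$

Using (6) and $\gamma_1+\gamma_2=\operatorname{tr}\bar M$, we find

$$\Gamma(m)=2\beta\sigma+\frac{\displaystyle\int\Big(m\tanh z+\frac{g-4\sigma}{2\cosh^2z}\Big)D^{-\beta/2}e^{2m\tau}\,dz}{\displaystyle\int D^{-\beta/2}e^{2m\tau}\,dz}.\tag{19}$$

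This is analytic, even in $m$, and bounded by $|m|+C$.

Now let $\sigma=e^{-2L}\to0$ and $g\to1$, and put $m=t/L$ and $z=Ly$. The weight $D^{-\beta/2}e^{2m\tau}$ tends to $e^{2ty}$ for $|y|<1$ and to $0$ for $|y|>1$. Since $|\tau|\le2L$ for large $L$, it is dominated by $Ce^{-|y|}$, uniformly in complex $|t|\le1$. Therefore, uniformly in that disc,

$$L\,\Gamma(t/L)\to\frac{t\int_{-1}^1\operatorname{sign}(y)\,e^{2ty}\,dy+1}{\int_{-1}^1e^{2ty}\,dy}=t\coth2t.$$

Cauchy's formula gives $\Gamma''(0)\sim4L/3\to\infty$.

The law of the model is invariant under $v_2\to-v_2$ and under the $\mathbb R$-algebra automorphisms of $\mathbb F$. So $\Pi$ is diagonal and real. Add $tX$ to the mean, with $X$ real and diagonal, and call the new stationary law $\nu^t$. The new top exponent is

$$\int(\mathcal L+t\partial_X)\Phi_1\,d\nu^t=\gamma_1+t\int\partial_X\Phi_1\,d\nu^t.$$

By (7), its derivative at $t=0$ is $\frac12\operatorname{tr}\{X(\mathbf 1+\Pi)\}$. Comparing with $\gamma_1=\frac12[\operatorname{tr}\bar M+\Gamma(m)]$ gives $\Pi=\Gamma'(m)\operatorname{diag}(1,-1)$. ∎

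### B.2. Admissibility: proof of (b)

By the hypothesis, there is $c>0$ such that the numbers $h_i=1/(g_i+c)$ satisfy $\sigma(h_1+h_2)=1$. Put

$$R=h_1|v_1|^2+h_2|v_2|^2,\qquad\zeta=\frac{h_1|v_1|^2-h_2|v_2|^2}R.$$

Using $g_ih_i=1-ch_i$ and $\bar M=0$, we compute

$$\mathcal LR=(2+\beta)|v|^2-2cR,\qquad\langle(\partial_WR)^2\rangle=4R|v|^2-4c\sum_ih_i^2|v_i|^4.$$

Consequently

$$R\,\mathcal L(1/R)=-(\beta-2)\frac{|v|^2}R-2c\,\zeta^2\le0,\tag{20}$$

and equality is possible only where $\zeta=0$. On that set $d\zeta\ne0$, so ellipticity gives

$$R\,\mathcal L(\zeta^2/R)=\langle(\partial_W\zeta)^2\rangle>0.$$

By compactness, $R_0=R/(1-\delta\zeta^2)$ satisfies $\mathcal L(1/R_0)<0$ everywhere for small $\delta>0$. Its Hessian is positive definite for small $\delta$, so the block is expanding. At zero mean it has the same law as its dual, so it is also contracting. ∎
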